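# Exact Worst-Case Learning Rates of Relaxed, Orthogonal, and Stepwise Greedy Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*— Lin, Rong, Sun, and Xu showed that a relaxed greedy algorithm learns faster than $m^{-1/2}$ from $m$ samples, and argued that orthogonal greedy algorithms are more sensitive to noise. We prove the latter in the worst-case sense and find the exact order of the loss. Consider bounded outputs, kernels on $[0,1]^d$ that are $s$-Hölder in both variables, dictionaries of at most $n$ atoms with $n\ge m$, and regression functions in the $\ell^1$ unit ball of the dictionary. The relaxed algorithm has the minimax rate $m^{-\gamma}$, where $\gamma=(d+2s)/(2d+2s)$. With truncation and the best possible stopping time, the orthogonal algorithm has the exact rate $\min\{(\log n/m)^{\gamma},m^{-(d+2s)/(3d+2s)}\}$, and stepwise projection has the exact rate $\min\{(\log n/m)^{1/2},1\}$. For kernels that are Hölder in the input only, and for the Gaussian kernel in dimension $d\ge m$, we construct exponentially large dictionaries on which the orthogonal algorithm learns no faster than a power of $1/\log m$, while the relaxed algorithm keeps a polynomial rate.**

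***Index Terms*— Generalization error, learning theory, lower bound, orthogonal greedy algorithm, relaxed greedy algorithm.**

## I. Introduction

GREEDY learning builds an estimator from examples $(x_i,y_i)_{i=1}^m$ by adding one element of a dictionary at a time. The relaxed greedy algorithm (RGA) shrinks the current estimator and adds a small multiple of the new atom. The orthogonal greedy algorithm (OGA) refits all selected atoms by least squares. The stepwise projection algorithm (SPA) also selects the atom by the quality of this refit. The question is whether these differences matter for generalization.

Barron *et al.* [2] obtained the same rate $(m/\log m)^{-1/2}$ for all three on dictionaries of polynomial size; see also [6]. Lin *et al.* [1] passed this rate with an RGA whose steps are truncated. For a Hölder kernel their sample error is $m^{-(d+2s)/(2d+2s)}$, however large the dictionary. They also argued, on experimental evidence, that the OGA is inherently more sensitive to noise.

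Later approximation theory points the other way. Siegel and Xu [4] and Li and Siegel [5] proved that on small dictionaries the OGA beats the classical rate of [3]. However, the coefficients of the OGA need not stay bounded [4], and for this reason the recent work [7] replaces the orthogonal refit by a constrained one when learning from samples. Stability under deterministic noise is studied in [8], [9]. To our knowledge, none of these works decides whether the truncated and optimally stopped OGA has a worse learning rate than the RGA.

We show that it does, and we determine the worst-case rates of all three algorithms for Hölder kernels up to constants. The main finding is that $k$ steps of the OGA can fit as much noise as about $k^2$ free parameters. If the algorithm stops before its correlations become small, they fit essentially no more, whatever the size of the dictionary. This produces the exponent $(d+2s)/(3d+2s)$, which is below $1/2$ when $d>2s$.

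Section II fixes the notation and Section III states the results. Sections IV and V prove the upper and lower bounds. Section VI concludes.

## II. Preliminaries

### A. Review of Learning Theory

Let $X\subset\mathbf R^d$, and let $\mathbf z=(x_i,y_i)_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times[-1,1]$. Denote the marginal by $\rho_X$, the regression function by $f_\rho$, and the norm of $L^2_{\rho_X}$ by $\|\cdot\|_\rho$. The excess generalization error of $f$ is $\|f-f_\rho\|_\rho^2$.

Write $\langle f,g\rangle_m=m^{-1}\sum_if(x_i)g(x_i)$, with norm $\|\cdot\|_m$. We use the same notation for the vector $y$ of outputs. The operator $\Pi$ truncates values to $[-1,1]$.

### B. Greedy Algorithms

Let $\phi:X\times X\to[-1,1]$ be continuous. Finitely many centers $z_i\in X$ give a dictionary $D=\{\phi(z_i,\cdot)\}$ and its unit ball

$$B_1=\Big\{\sum_{g\in D}a_gg:\ \sum_{g\in D}|a_g|\le1\Big\}.$$

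Every algorithm starts at $f_0=0$, and $r_k=y-f_k$.

- **RGA** [1]. Put $\tilde r=y-(1-1/k)f_{k-1}$. Choose $g_k\in\pm D$ maximizing $\langle\tilde r,g\rangle_m$, and $\beta_k\in[0,1/k]$ minimizing $\|\tilde r-\beta g_k\|_m$. Set $f_k=(1-1/k)f_{k-1}+\beta_kg_k$.
- **OGA.** Choose $g_k\in D$ maximizing $|\langle r_{k-1},g\rangle_m|$. Let $f_k$ be the least squares fit from $\operatorname{span}\{g_1,\dots,g_k\}$.
- **SPA.** Use the same fit, but choose $g_k$ to minimize $\|r_k\|_m$.

Ties are broken by any fixed rule. The OGA and the SPA remain stationary once all correlations vanish.

As in [4], atoms are not divided by their empirical norms. Such a division, made in [1], [2], can destroy the inclusion $f_k\in B_1$ on which the analysis of the RGA rests. It does not affect the SPA, and our lower bounds for the OGA are proved under both conventions.

## III. Learning Capability of the Three Algorithms

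### A. Worst-Case Errors

A *problem* is a triple $(\phi,D,\rho)$ with $f_\rho\in B_1$. For a class $\mathcal P$ of problems put

$$R_{\rm RGA}(\mathcal P)=\sup_{\mathcal P}\mathbf E\sup_{k\ge m}\|f_k-f_\rho\|_\rho^2,\qquad R_{A}(\mathcal P)=\sup_{\mathcal P}\mathbf E\min_{k\ge0}\|\Pi f_k-f_\rho\|_\rho^2,$$

where $A$ is the OGA or the SPA. The RGA is thus charged for its worst late iterate. The other two are truncated and stopped by an oracle that knows $\rho$.

Let $X=[0,1]^d$ and $0<s\le1$, and consider the conditions

$$|\phi(z,x)-\phi(z,x')|\le|x-x'|^s,\tag{1}$$

$$|\phi(z,x)-\phi(z',x)|\le|z-z'|^s.\tag{2}$$

Condition (1) is the one stated in [1]. The covering estimate used there relies on (2), and the two coincide for symmetric kernels. Let $\mathcal P_n$ be the class of problems satisfying (1), (2), and $|D|\le n$. Let $\mathcal P_n'$ be the class obtained by dropping (2). Put

$$\alpha=\frac sd,\qquad\gamma=\frac{1+2\alpha}{2+2\alpha}=\frac{d+2s}{2d+2s}.$$

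Constants, including the threshold $m_0$, depend only on $d$ and $s$. For the Gaussian kernel they are absolute.

### B. Learning Rates

*Theorem 1:* For all $n\ge m\ge m_0$,

$$R_{\rm RGA}(\mathcal P_n)\asymp m^{-\gamma},$$

$$R_{\rm OGA}(\mathcal P_n)\asymp\min\Big\{\Big(\frac{\log n}m\Big)^{\gamma},\ m^{-\frac{d+2s}{3d+2s}}\Big\},$$

$$R_{\rm SPA}(\mathcal P_n)\asymp\min\Big\{\Big(\frac{\log n}m\Big)^{1/2},\ 1\Big\}.$$

Every estimator has worst-case expected error at least $cm^{-\gamma}$ on $\mathcal P_n$.

*Theorem 2:* For all $n\ge m\ge m_0$,

$$R_{\rm RGA}(\mathcal P_n')\le C\Big(\frac{\log m}m\Big)^{\frac s{d+s}},\qquad R_{\rm OGA}(\mathcal P_n')\asymp\min\Big\{\Big(\frac{\log n}m\Big)^\gamma,\ (\log m)^{-1-\frac{2s}d}\Big\}.$$

*Theorem 3:* Let $\mathcal G_d$ be the class of problems in which $X$ is the unit ball of $\mathbf R^d$, $\phi(z,x)=e^{-|z-x|^2}$, and the finite set of centers is arbitrary. Let $m\ge m_0$. Then $R_{\rm RGA}(\mathcal G_d)\le Cm^{-1/2}$ for every $d$, whereas

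$$R_{\rm OGA}(\mathcal G_d)\ge c\min\{d/m,\ (\log m)^{-2}\}\qquad\text{for }d\ge\sqrt m.$$

The separation in Theorem 1 does not require the kernel to change with $m$.

*Corollary 1:* There is one kernel satisfying (1) and (2) with the following property. For every large power of two $m$, some problem with this kernel makes the OGA satisfy

$$\mathbf E\min_k\|\Pi f_k-f_\rho\|_\rho^2\ge c\,m^{-\frac{d+2s}{3d+2s}}(\log m)^{-4s}.$$

*Remark 1:* In Theorem 1, the upper bound for the RGA is essentially that of [1], and the upper bound for the SPA is that of [2]. The upper bound $(\log n/m)^\gamma$ combines arguments of [2] and [5], and the minimax lower bound is standard. The new parts are the bounds for the OGA that are free of $n$, and the lower bounds for the OGA and the SPA.

*Remark 2:* The upper bounds for the OGA need no oracle. It suffices to stop after $K$ steps, or earlier if the largest correlation falls to $K^{-1-2\alpha}$. The number $K$ is given in Section IV-D.

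## IV. Proofs of the Upper Bounds

### A. Error Decomposition

For a class $\mathcal F$ of functions bounded by $1$, let

$$\Delta(\mathcal F)=\sup_{f\in\mathcal F}\Big\{\|f-f_\rho\|_\rho^2-2\big(\|y-f\|_m^2-\|y-f_\rho\|_m^2\big)\Big\}.$$

Put $b_k=\|r_k\|_m^2-\|y-f_\rho\|_m^2$. Truncation does not increase the empirical error, and the expression in braces is $12$-Lipschitz in the uniform norm. Hence, if $\Pi f_k$ lies within uniform distance $\eta$ of $\mathcal F$,

$$\|\Pi f_k-f_\rho\|_\rho^2\le\Delta(\mathcal F)+2b_k+12\eta.\tag{3}$$

### B. Sample Error

*Lemma 1:* Let $m\ge2$.

(a) If $\mathcal F$ consists of the truncations of the elements of $T$ fixed linear spaces of dimension at most $K$, then $\mathbf E\Delta(\mathcal F)\le C(\log T+K\log m)/m$.

(b) Under (2), $\mathbf E\Delta(B_1)\le Cm^{-\gamma}$.

(c) Under (1), $\mathbf E\Delta(B_1)\le C(\log m/m)^{s/(d+s)}$.

(d) For the Gaussian kernel, $\mathbf E\Delta(B_1)\le Cm^{-1/2}$.

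*Proof:* (a) By [12, Th. 11.4], $\mathbf P\{\Delta(\mathcal F)>t+1/m\}\le14\,\mathcal Ne^{-cmt}$, where $\mathcal N$ bounds the empirical $L^1$ covering numbers of $\mathcal F$ at radius $1/(40m)$. By [12, Ths. 9.4, 9.5], $\mathcal N\le T(Cm)^{2K+2}$. Integrate over $t$.

(b) The dictionary has uniform covering numbers $O(\eta^{-d/s})$. By [13, Th. 2.6.9], the empirical $L^2$ entropy of $B_1$ is at most $C\eta^{-p}$ with $p=2d/(d+2s)$. The excess losses $\ell=(y-f)^2-(y-f_\rho)^2$ inherit this bound, and they satisfy $|\ell|\le4$ and $\mathbf E\ell^2\le16\,\mathbf E\ell$. For such a class, [14] (restated as [1, Lemma 4]) gives, with probability at least $1-e^{-t}$ and for all $\ell$ simultaneously,

$$\mathbf E\ell-\frac1m\sum_i\ell(x_i,y_i)\le\tfrac12\mathbf E\ell+C\big(m^{-2/(2+p)}+t/m\big).$$

Since $2/(2+p)=\gamma$, integration proves (b).

(c) Piecewise constant functions on a regular grid show that, for every $l\ge1$,

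$$B_1\text{ lies within uniform distance }Cl^{-\alpha}\text{ of a space of dimension at most }l.\tag{4}$$

Thus (a) gives $\mathbf E\Delta(B_1)\le C(l^{-\alpha}+l\log m/m)$. Optimize $l$.

(d) Here $B_1$ lies in the unit ball of the reproducing kernel Hilbert space, whose Rademacher average is at most $m^{-1/2}$. Symmetrization and contraction give the claim [15]. ∎

### C. Hypothesis Error

For the OGA and the SPA put $\lambda_k=\max_{g\in D}|\langle r_{k-1},g\rangle_m|$.

*Lemma 2:* The RGA satisfies $f_k\in B_1$ and $b_k\le(1+\log k)/k$. The SPA satisfies $b_k\le4/k$. The OGA satisfies $b_k\le2\lambda_{k+1}$ and, under (1), $b_k\le Ck^{-1-2\alpha}$.

*Proof:* For the RGA, $f_k\in B_1$ follows by induction. Take $\beta=1/k$ and use $\langle\tilde r,g_k\rangle_m\ge\langle\tilde r,f_\rho\rangle_m$ to get

$$\|r_k\|_m^2\le\|\tilde r-f_\rho/k\|_m^2+k^{-2}.$$

By convexity, $kb_k\le(k-1)b_{k-1}+1/k$. Summation gives the first claim.

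For the other two algorithms,

$$\|r_k\|_m^2=\langle r_k,f_\rho\rangle_m+\langle r_k,y-f_\rho\rangle_m\le\lambda_{k+1}+\tfrac12\big(\|r_k\|_m^2+\|y-f_\rho\|_m^2\big),$$

so $b_k\le2\lambda_{k+1}$. We may assume $b_k>0$. For the SPA, $b_{j-1}-b_j\ge\lambda_j^2\ge b_{j-1}^2/4$ for $j\le k$. Hence $1/b_j-1/b_{j-1}\ge1/4$, and $b_k\le4/k$.

For the OGA we use the determinant argument of [4], [5]. Let $p_j$ be the empirical distance from $g_j$ to the span of its predecessors. Then $b_{j-1}-b_j=\lambda_j^2/p_j^2$, which gives $1/b_k\ge\frac14\sum_{j\le k}p_j^{-2}$.

Let $\Lambda_1\ge\dots\ge\Lambda_k$ be the eigenvalues of the empirical Gram matrix of $g_1,\dots,g_k$. Their sum is at most $k$, and (4) gives $\sum_{i>l}\Lambda_i\le Ckl^{-2\alpha}$. Hence $\Lambda_i\le Cki^{-1-2\alpha}$, and

$$\prod_{j\le k}p_j^2=\prod_{i\le k}\Lambda_i\le(Ck^{-2\alpha})^k.$$

The inequality of arithmetic and geometric means yields $1/b_k\ge ck^{1+2\alpha}$. ∎

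The next estimate is an analogue of Wilkinson's growth bound for Gaussian elimination [10].

*Lemma 3:* If the OGA has $\lambda_1,\dots,\lambda_k\ge\lambda>0$ and $f_k=\sum_{j\le k}c_jg_j$, then $\sum_j|c_j|\le2^k/\lambda$.

*Proof:* Orthogonality gives $\langle r_{i-1},f_k\rangle_m=\sum_{j\ge i}c_j\langle r_{i-1},g_j\rangle_m$. The left side has modulus at most $\|y\|_m^2\le1$. Each inner product on the right has modulus at most $\lambda_i$, with equality for $j=i$. Therefore $|c_i|\le1/\lambda+\sum_{j>i}|c_j|$. Use backward induction on $i$. ∎

### D. Final Derivation

The bounds for the RGA follow from (3) and Lemmas 1 and 2. For the SPA they give the error $C(1/K+K\log n/m)$ at step $K$. Optimizing $K$, or using $f_0$, gives the stated bound.

For the OGA, fix $K\ge1$ and put $\lambda=K^{-1-2\alpha}$. Let $\hat k$ be the first $k$ with $k=K$ or $\lambda_{k+1}\le\lambda$. By Lemma 2, $b_{\hat k}\le C\lambda$.

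Take a minimal uniform net of $D$ with radius $2^{-K}\lambda^2$, and let $e^H$ be its cardinality. By Lemma 3, replacing each selected atom by a net element moves $f_{\hat k}$ by at most $\lambda$. Thus (3) and Lemma 1(a) give

$$\mathbf E\|\Pi f_{\hat k}-f_\rho\|_\rho^2\le C\Big(K^{-1-2\alpha}+\frac{K(H+\log m)}m\Big).$$

We use this in three ways.

- Always $H\le\log n$. If $\log n\le m$, take $K=\lceil(m/\log n)^{1/(2+2\alpha)}\rceil$ to obtain $C(\log n/m)^\gamma$.
- Under (2), $H\le CK$. Take $K=\lceil m^{1/(3+2\alpha)}\rceil$ to obtain $Cm^{-(d+2s)/(3d+2s)}$.
- Under (1) alone, $H\le e^{CK}$, because the Hölder ball has uniform entropy $O(\eta^{-d/s})$ [13, Th. 2.7.1]. Take $K=\lfloor c\log m\rfloor$ with $c$ small to obtain $C(\log m)^{-1-2\alpha}$.

This proves all the upper bounds. ∎

## V. Proofs of the Lower Bounds

We lead the OGA along a chain of atoms. Each of the first $K$ links comes in $2^L$ almost identical versions, so choosing one records $L$ signs of the noise. The next $J$ links amplify this record, much as in Kahan's ill-conditioned triangular matrices [11]. The record is released before half of the signal has been fitted.

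### A. The Chain

Let $\psi_1,\dots,\psi_{4K}$ be orthonormal in a Euclidean space, and put $\psi_0=0$. Let $\mathcal U_1,\dots,\mathcal U_K$ be finite sets of vectors of norm at most $1$. Assume that these sets are orthogonal to one another and to all $\psi_j$. Let $1\le J\le K$, $\varepsilon=(2/3)^J$, and $\delta=\varepsilon/\sqrt K$. The *links of index $j$* are

$$\psi_j-\psi_{j-1}+\delta u\quad(1\le j\le K,\ u\in\mathcal U_j),\qquad\psi_j-\tfrac32\psi_{j-1}\quad(K<j\le K+J).$$

Let $\mathcal H$ consist of all links and the vectors $\psi_j/2$, $1\le j\le4K$. All norms in $\mathcal H$ lie in $[1/2,2]$.

To cover normalized atoms, we allow a weight $\omega:\mathcal H\to[0.99,1.01]$ with $|\omega(h)-\omega(h')|\le\|h-h'\|/100$.

*Lemma 4:* Let $a>0$ and $y^\circ=a\sum_{j\le4K}\psi_j+w$, where $w$ is orthogonal to all $\psi_j$. Suppose that

$$\varepsilon\|y^\circ\|\le\frac a{100},\qquad\varepsilon K\le1,\qquad\sum_{j\le K}\max_{u\in\mathcal U_j}\langle w,u\rangle\ge12Ka.\tag{5}$$

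Choose $h_1,h_2,\dots\in\mathcal H$ as follows. If $r$ is the residual of $y^\circ$ after projection onto $V_k=\operatorname{span}\{h_1,\dots,h_k\}$, then $h_{k+1}$ maximizes $\omega(h)|\langle r+\zeta_k,h\rangle|$ for some $\zeta_k$ with $\|\zeta_k\|\le a/100$.

Then $h_k$ is a link of index $k$ for every $k\le K+J$. Moreover, $V_{K+J}$ contains a vector $q$ with $\|q\|^2\le2$ and $\langle y^\circ,q\rangle\ge11a\sqrt K$.

*Proof:* We show by induction that $h_j$ has index $j$ and that, for $j\le K$, its version $u_j$ satisfies

$$\langle w,u_j\rangle\ge\max_{u\in\mathcal U_j}\langle w,u\rangle-a.\tag{6}$$

Assume this for $j\le k$, where $0\le k<K+J$. Then $V_k$ is spanned by the vectors $\psi_j+q_j$, $j\le k$, where

$$q_j=\delta(u_1+\dots+u_j)\quad(j\le K),\qquad q_j=\pi_jU\quad(j>K).$$

Here $\pi_j=(2/3)^{K+J-j}$ and $U=K^{-1/2}\sum_{i\le K}u_i$. Once $k\ge K$, we have $\|U\|\le1$, and (5), (6) give $\langle w,U\rangle\ge11a\sqrt K$.

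Write $r=y^\circ-\sum_{j\le k}t_j(\psi_j+q_j)$ and $r^j=\langle r,\psi_j\rangle$. Then

$$r^j=a\quad(j>k),\qquad r^j=a-t_j=-\langle r,q_j\rangle\quad(1\le j\le k).$$

For $j\le\min\{k,K\}$ we have $\|q_j\|\le\varepsilon$. Hence $|r^j|\le a/100$ and $|t_j|\le2a$ for these $j$.

Suppose that $k>K$ and $\langle r,U\rangle<0$. Then $t_j\le a$ for $K<j\le k$. Since $\sum\pi_j\le3$,

$$\langle r,U\rangle=\langle w,U\rangle-\sum_{j\le k}t_j\langle q_j,U\rangle\ge11a\sqrt K-2aK\varepsilon-3a>0,$$

a contradiction. Therefore $r^k\le r^j\le0$ for $K<j\le k$.

Put $\tau=\max\{0,-r^k\}$. In all cases $r^k\le a/100$, and $|r^j|\le\tau+a/100$ for $j\le k$. The correlations with $r$ are consequently as follows.

- A link of index $k+1$ has correlation at least $0.97a+\tau$.
- A link of larger index has correlation of modulus at most $a/2$.
- A link of index $j\le k$ lies within $2\delta$ of $h_j$, so its correlation has modulus at most $a/50$.
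- A vector $\psi_j/2$ has correlation of modulus at most $(a+\tau)/2$.

The perturbation $\zeta_k$ changes each correlation by at most $a/50$. Hence a link of index $k+1$ is chosen.

If $k+1\le K$, the perturbed correlations of all its versions lie in $(0,2a)$, and their weights differ by at most $\delta/50$. Maximality gives $\langle r+\zeta_k,u_{k+1}-u\rangle\ge-a/20$ for all $u\in\mathcal U_{k+1}$. Since $\langle r,u\rangle=\langle w,u\rangle$ on $\mathcal U_{k+1}$, inequality (6) follows. This completes the induction.

Finally, take $q=\psi_{K+J}+U$. ∎

### B. The Noise

Take $N=KL$ pairs of *noise points*, grouped into $K$ blocks of $L$ pairs. Give each point mass $1/(4N)$, so that the total is $1/2$. Let $y=f_\rho(x)+\xi$, where $\xi=\pm1/2$ with equal probability at noise points and $\xi=0$ elsewhere.

Let $\mathcal U_j$ consist of the $2^L$ functions that vanish off block $j$ and take the values $\sqrt K$ and $-\sqrt K$, in either order, on each of its pairs. Put $S_x=\sum_{i:x_i=x}\xi_i$, and let $A_j$ be the sum of $|S_x-S_{x'}|$ over the pairs of block $j$. Then

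$$\max_{u\in\mathcal U_j}\langle\xi,u\rangle_m=\sqrt KA_j/m.\tag{7}$$

*Lemma 5:* If $N\le m/2$ and $N$ exceeds an absolute constant, then with probability at least $3/4$,

$$\sum_jA_j\ge\sqrt{mN}/8,\qquad\sum_xS_x^2\le m.\tag{8}$$

*Proof:* Put $\nu=m/(2N)\ge1$. For each pair, $T=S_x-S_{x'}$ satisfies $\mathbf ET^2=\nu/4$ and $\mathbf ET^4\le(3\nu^2+\nu)/16\le\nu^2/4$. Hölder's inequality gives $\mathbf E|T|\ge\sqrt\nu/4$. Hence $\mathbf E\sum A_j\ge\sqrt{mN}/6$.

Changing one example changes $\sum A_j$ by at most $1$, so its variance is at most $m$ by the Efron–Stein inequality. The first bound therefore fails with probability $O(1/N)$. The second fails with probability at most $1/8$, because $\mathbf E\sum S_x^2=m/8$. ∎

### C. A Hard Problem for the OGA

Add $8K$ *signal points*, each of mass $1/(16K)$. Let $\psi_1,\dots,\psi_{4K}$ be functions supported on them that are orthonormal in $L^2_{\rho_X}$ and have mean zero. Form $\mathcal H$ as above. For $\sigma>0$, define on the support of $\rho_X$

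$$D=\{e^{-1}\}\cup\{e^{-2}(1+\sigma h):h\in\mathcal H\},\qquad f_\rho=\mu+a\sum_{j\le4K}\psi_j,\tag{9}$$

where $e^{-1}$ denotes a constant function, $\mu=1/10$, and $a=\sqrt{L/m}/100$.

*Proposition 1:* Fix $\alpha>0$. Suppose that

$$3\log m\le J\le K,\qquad120Ka\le\sigma\le K^{-\alpha},\tag{10}$$

and that $m$ is large in terms of $\alpha$. Then $|y|\le1$ and $f_\rho\in B_1$. With probability at least $1/2$, the OGA satisfies

$$\|\Pi f_k-f_\rho\|_\rho^2\ge cKL/m\qquad\text{for all }k\ge0,$$

where $c$ is absolute. The same holds for normalized atoms, and for any truncation level in $[1,\infty]$.

*Proof:* Each $\sigma\psi_j/2$ is a combination of two atoms with coefficients $e^2$ and $-e$. Thus $f_\rho$ has a representation of $\ell^1$ norm at most $e\mu+8Ka(e^2+e)/\sigma<1$. On signal points $|f_\rho-\mu|\le8Ka\le1/15$, and on noise points $f_\rho=\mu$. Hence $|y|\le1$.

*Step 1: A good event.* By (10), $N/m\le K^{-1-2\alpha}$ and $3\log m\le K\le\sqrt m$. Put $\kappa=K^{-(1+\alpha)/2}$. Let $\rho_x$ and $\hat\rho_x$ be the mass and the empirical frequency of $x$. With probability tending to one,

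- $|\hat\rho_x/\rho_x-1|\le\kappa$ at all signal points;
- $1/2\le\hat\rho_x/\rho_x\le2$ at all noise points;
- $\sum_x(\hat\rho_x-\rho_x)^2/\rho_x\le\kappa^2$.

Indeed, Chernoff's inequality bounds the first two failure probabilities by $16Ke^{-cK^\alpha}$ and $4me^{-cK^{1+2\alpha}}$. The sum in the third has expectation at most $10N/m=o(\kappa^2)$. From now on we assume these three properties and (8).

Let $\langle\cdot,\cdot\rangle$ be the inner product with weights $\rho_x$ at signal points and $\hat\rho_x$ at noise points. The $\psi_j$ and $\mathcal U_j$ meet the requirements of Section V-A for it. Since every $h\in\operatorname{span}\mathcal H$ has mean zero, we have for such $h$ and all $f,g$

$$|\langle f,g\rangle_m-\langle f,g\rangle|\le\kappa\|f\|\|g\|,\qquad|\langle1,h\rangle_m|\le2\kappa\|h\|.\tag{11}$$

The algorithm is unchanged if the outputs at each point are replaced by their average. These averages form the function $\mu+y^\circ$, where $y^\circ=a\sum\psi_j+w$ and $w(x)=S_x/(m\hat\rho_x)$. By (8), $\|w\|^2\le8N/m$, so

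$$\|y^\circ\|\le300a\sqrt K.\tag{12}$$

Since $\varepsilon\le1/m$, conditions (5) follow from (7), (8), and (12).

*Step 2: The selected atoms.* The constant atom is chosen first. Its correlation is $e^{-1}\mu+o(1)$, while all others are $e^{-2}\mu+o(1)$. For normalized atoms we compare empirical angles. The angle between $\mu+y^\circ$ and $1$ is $O(\sigma/\sqrt K)$, whereas by (11) the angle between $1+\sigma h$ and $1$ is of order $\sigma$. So the constant is again first.

Suppose that the next $k$ atoms correspond to $h_1,\dots,h_k$. Then $f_{k+1}=\mu+t+v$, where $t+v$ is the empirical projection of $y^\circ$ onto $\mathbf R+V_k$. By (11), $|t|+\|v\|\le C\|y^\circ\|$. Using (11) again, there is $\zeta'$ with $\|\zeta'\|\le C\kappa\|y^\circ\|=o(a)$ such that

$$\langle r_{k+1},h\rangle_m=\langle y^\circ-v+\zeta',h\rangle\qquad(h\in\operatorname{span}\mathcal H).$$

This functional vanishes on $V_k$. Hence $y^\circ-v+\zeta'=r+\zeta_k$, where $r$ and $\zeta_k$ are the components of $y^\circ$ and $\zeta'$ orthogonal to $V_k$.

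The residual $r_{k+1}$ is also orthogonal to constants. The next selection is therefore the one in Lemma 4, with $\omega=1$, or with $\omega(h)=1/\|1+\sigma h\|_m$ for normalized atoms. The latter weight is admissible because $\sigma\to0$. So the conclusions of Lemma 4 hold.

*Step 3: Early iterates miss the signal.* Let $1\le k\le K+J$. At signal points,

$$|f_k-\mu|\le\sqrt{32K}\,\|y^\circ\|_m=O(Ka)=o(1),$$

so truncation has no effect there. Hence $\Pi f_k$ is orthogonal in $L^2_{\rho_X}$ to $\psi_j$ for $2K<j\le4K$. The same is true for $k=0$. Bessel's inequality gives $\|\Pi f_k-f_\rho\|_\rho^2\ge2Ka^2$.

*Step 4: Late iterates fit the noise.* Let $k>K+J$. The selected span contains $1$ and the vector $q$ of Lemma 4. Put $F=\Pi f_k-\mu$. Truncation does not increase the empirical error, so (11) gives

$$\|y^\circ-F\|_m^2\le\|y^\circ\|_m^2-\frac{\langle y^\circ,q\rangle_m^2}{\|q\|_m^2}\le\|y^\circ\|_m^2-50Ka^2.$$

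Thus $\langle y^\circ,F\rangle_m\ge25Ka^2$. On the other hand, $\langle y^\circ,f_\rho-\mu\rangle_m\le5Ka^2$. Subtracting and using (12), we obtain $\|\Pi f_k-f_\rho\|_m\ge ca\sqrt K$. Finally, $\|\cdot\|_m^2\le2\|\cdot\|_\rho^2$ and $Ka^2=10^{-4}KL/m$. ∎

### D. Realization by Kernels

We use McShane's theorem [16]: a real $1$-Lipschitz function on a subset of a metric space has a $1$-Lipschitz extension. Truncating the extension keeps it in $[-1,1]$.

*Hölder kernels.* Put $\sigma=c_1K^{-\alpha}$, with $c_1$ small in terms of $d$ and $s$. Given $L$, let $K$ be the largest power of two with $120Ka\le\sigma$. Then

$$K\asymp(m/L)^{1/(2+2\alpha)},\qquad KL/m\asymp(L/m)^\gamma.$$

Let the $\psi_j$ be $\sqrt2$ times distinct nonconstant rows of the Sylvester–Hadamard matrix of order $8K$. Each $h\in\mathcal H$ then satisfies $|h|\le4$ at signal points and $|h|\le\varepsilon$ at noise points.

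Place the signal points, $cK^{-1/d}$-separated, where the first coordinate is at most $1/3$. Place the noise points, $cN^{-1/d}$-separated, where it is at least $2/3$. Under (10) we have $\varepsilon\le1/m\le N^{-\alpha}$. Hence every atom in (9) satisfies (1) on these points if $c_1$ is small.

For Theorem 2 take

$$L=\big\lfloor c_2\min\{\log n,\ m(\log m)^{-2-2\alpha}\}\big\rfloor,\qquad J=\lceil3\log m\rceil.$$

If $c_2$ is small and $m$ is large, then $L\ge1$, (10) holds, and $|D|\le7K2^L\le n$. Extend each atom to $X$ by McShane's theorem. Assign distinct centers to the atoms, and interpolate in $z$ by a continuous partition of unity. This gives a problem in $\mathcal P_n'$. Proposition 1 yields the lower bound $c(L/m)^\gamma$, which is the one claimed.

For Theorem 1 take

$$L=\big\lfloor c_2\min\{\log n,\ m^{1/(3+2\alpha)}\}\big\rfloor,\qquad J=\lceil2L+3\log m\rceil.$$

Again (10) holds and $|D|\le n$, if $c_2$ is small and $m$ is large. It remains to arrange (2).

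Group the nonconstant atoms into at most $6K$ clusters. The versions of one link form a cluster, and every other atom forms its own. Give the clusters cubes of side $cK^{-1/d}$, at mutual distance at least $cK^{-1/d}$, where the first coordinate is at most $1/3$. Inside each cube choose $c(K2^L)^{-1/d}$-separated centers. Give the constant atom the center $(1,\dots,1)$.

Atoms from different clusters differ by at most $2\sigma$. Atoms from one cluster differ by at most $\sigma\varepsilon\le\sigma2^{-L}\le c_1(K2^L)^{-\alpha}$. The constant atom differs from the others by at most $1/3$. So (2) holds on the chosen centers and points if $c_1$ is small. Extend $\phi$ to $X\times X$ using the metric $|z-z'|^s+|x-x'|^s$. Proposition 1 now proves the lower bound for the OGA in Theorem 1.

*The minimax bound.* Use the last kernel and marginal with $L=1$. The functions $f_\theta=a\sum_j\theta_j\psi_j$, $\theta\in\{\pm1\}^{4K}$, lie in $B_1$ and are bounded by $1/2$. Let $y=\pm1$ have conditional mean $f_\theta$. If $\theta$ and $\theta'$ differ in one coordinate, the Kullback–Leibler divergence between the two samples is at most $\frac43m\|f_\theta-f_{\theta'}\|_\rho^2<1/100$. Assouad's lemma [17, Th. 2.12] bounds the minimax error below by $cKa^2\asymp m^{-\gamma}$. This also gives the lower bound for the RGA.

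*Proof of Corollary 1.* Take disjoint cubes $T_l\subset X$ of side $t_l=1/(4l^2)$, with $\operatorname{dist}(T_l,T_{l'})\ge\max\{t_l,t_{l'}\}$. For each large $l$, rescale onto $T_l$ the problem built for Theorem 1 with $m=2^l$ and $n=2^m$. Multiply its kernel and outputs by $t_l^s/2$.

The resulting function on $\bigcup_l(T_l\times T_l)$ is $1$-Lipschitz for $|z-z'|^s+|x-x'|^s$, so it extends to one kernel on $X\times X$. The iterates are multiplied by $t_l^s/2$, and Proposition 1 allows every truncation level above $1$. The lower bound therefore loses only the factor $t_l^{2s}/4\asymp(\log m)^{-4s}$. ∎

*The Gaussian kernel.* Apply Proposition 1 with $\alpha=1/2$ and

$$K=J=\lceil3\log m\rceil,\qquad\sigma=\frac1{15\sqrt K},\qquad L=\Big\lfloor\min\Big\{\frac d{4K},\frac m{324K^3}\Big\}\Big\rfloor.$$

For $d\ge\sqrt m$ and large $m$, we have $L\ge1$, (10) holds, and $8K+2N<d$. Take the signal and noise points to be distinct coordinate vectors of $\mathbf R^d$. Split the signal points into $4K$ pairs, and let $\psi_j$ take the values $\sqrt{8K}$ and $-\sqrt{8K}$ on the $j$th pair and vanish elsewhere. Then $\sum_x(\sigma h(x))^2\le53K\sigma^2<1/4$ for every $h\in\mathcal H$.

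Define the center $z_h$ by $z_h\cdot x=\frac12\log(1+\sigma h(x))$ at each support point $x$. The squares of these coordinates sum to at most $1/4$, so an unused coordinate can be chosen to make $|z_h|=1$. Then

$$e^{-|z_h-x|^2}=e^{-2}(1+\sigma h(x)),$$

and the center $0$ gives the constant $e^{-1}$. Thus (9) is a Gaussian dictionary. Since $KL/m\ge c\min\{d/m,(\log m)^{-2}\}$, Theorem 3 follows. ∎

### E. Stepwise Projection

Use the noise points of Section V-B with

$$L=\big\lfloor\tfrac1{20}\min\{m,\log n\}\big\rfloor,\qquad K=\lceil\sqrt{m/L}\,\rceil.$$

For large $m$, we have $\sqrt{mL}\le N\le m/2$ and $K2^L+2\le n$. Add two points $x^{(1)},x^{(2)}$ of mass $1/4$ each, and define $\eta>0$ by $\eta^4=10^{-6}L/m$.

Let $g_\pm$ equal $\eta$ at $x^{(1)}$, equal $\pm1/10$ at $x^{(2)}$, and vanish at the noise points. The dictionary consists of $g_\pm$ and small multiples of all elements of $\bigcup_j\mathcal U_j$. Put $f_\rho=(g_++g_-)/2$.

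Place $x^{(1)}$, $x^{(2)}$, and the set of noise points at mutual distance at least $1/3$. Do the same with the center of $g_+$, the center of $g_-$, and the set of remaining centers. If the multiples are small enough, (1) and (2) hold on these points. McShane's theorem then gives a problem in $\mathcal P_n$.

With probability at least $1/2$, (8) holds and $x^{(2)}$ has frequency at least $1/8$. Assume both. The blocks and the pair $\{x^{(1)},x^{(2)}\}$ are disjoint, so their least squares fits do not interact. Until one of $g_\pm$ is selected, either of them would reduce the squared empirical error by at most $800\eta^4\le L/(128m)$.

If block $j$ contains $m_j$ examples, the first atom selected from it reduces that error by $\Gamma_j=A_j^2/(mm_j)$, where $0/0=0$. By the Cauchy–Schwarz inequality and (8),

$$\sum_j\Gamma_j\ge m^{-2}\Big(\sum_jA_j\Big)^2\ge\frac N{64m}.$$

Before one of $g_\pm$ is selected, $f_k(x^{(1)})=0$, so the generalization error is at least $\eta^2/4$.

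When one of them is selected, every unused block has $\Gamma_j\le L/(128m)$. From then on, the restriction $F$ of $\Pi f_k$ to the noise points satisfies

$$\frac N{128m}\le\|\xi\|_m^2-\|\xi-F\|_m^2\le\frac2m\sum_xS_xF(x)\le4\sqrt{\frac Nm}\,\|F\|_\rho.$$

Since $f_\rho$ vanishes at the noise points, the error is at least $cN/m$. In both cases it is at least $c\sqrt{L/m}$. This completes the proof of Theorem 1. ∎

## VI. Concluding Remarks

For Hölder kernels and dictionaries of polynomial size, the worst-case rates of the RGA, the OGA, and the SPA are $m^{-\gamma}$, $(\log m/m)^\gamma$, and $(\log m/m)^{1/2}$. Without a bound on the size, they are $m^{-\gamma}$, $m^{-(d+2s)/(3d+2s)}$, and a constant. The advantage claimed in [1] for limiting every step is therefore real. Neither a stopping rule nor a final truncation gives it to the other two algorithms.

*Remark 3:* These are worst-case statements, and the hard dictionaries and distributions depend on $m$. In Theorem 1, a polynomial gap between the RGA and the OGA requires $\log n$ to grow like a power of $m$. The polynomial gap to the SPA already appears at $n=m$. Throughout, the radius of the $\ell^1$ ball is known, as in [1].

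*Remark 4:* Theorem 3 uses prescribed centers. We do not know whether its lower bound persists when the OGA may choose any center in the ball.
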